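# A Sharp Horizon for Multi-Objective Learning Model Predictive Control with Generic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Objective Learning Model Predictive Control (MO-LMPC) repeats a task without letting any of $M\ge2$ costs increase. We determine how far ahead it must predict in order to reach the Pareto frontier. Consider a controllable linear system with $n$ states and $m$ independent inputs, whose controllability indices differ by at most one. Suppose the costs are smooth and strongly convex, and the horizon satisfies $(N-1)m\ge n+2M-1$. Then, almost surely after an arbitrarily small random perturbation of the costs, every run that stays away from the constraint boundary converges to a Pareto optimum. For every shorter horizon, an open set of costs has strictly dominated fixed points. We also treat nonsmooth convex costs, one of them with quadratic growth, and active polytopic constraints. Given a strictly feasible, summable initial trajectory and $(N-1)m\ge3n+2M-1$, MO-LMPC with randomized surrogate costs is $\varepsilon$-Pareto optimal after $\mathrm{poly}(1/\varepsilon)$ iterations with probability at least $1-\varepsilon$. No true cost ever exceeds an earlier value by more than $\varepsilon$.

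## 1 Introduction

A system that performs one task many times can use its earlier executions to improve later ones. Learning Model Predictive Control (LMPC) [2] does this by building the terminal set and terminal cost of a short-horizon controller from stored trajectories. Its appeal is that a sequence of small optimization problems may eventually solve a long one.

Nair, Vallon and Borrelli [1] extended LMPC to several objectives. Their controller, MO-LMPC, guarantees that no objective increases between iterations, so that a scheduler can rely on past performance. Related descent constraints are used to stabilize multi-objective MPC in [4], [5]. Theorem 3 of [1] further states that if the iterations become stationary, then the resulting trajectory is Pareto optimal, whatever the horizon.

That statement needs additional hypotheses, because its proof passes from optimality for the implemented horizon to optimality for all horizons. For one quadratic objective, Rosolia et al. [3] prove optimality of fixed points under a constraint qualification, and exhibit a suboptimal fixed point caused by input saturation. With several objectives there is a second obstruction, which is present even if no constraint is active. Each prediction window can be optimal for its own weighting of the objectives, while no weighting is valid for the whole task. Economists know this as the gap between efficiency of small groups of traders and Pareto efficiency [6].

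Consecutive windows agree on their weights when their overlap determines those weights. This is a question of inverse optimal control, for which Jin et al. [7] give a rank test along a given trajectory. Here the trajectory is not given: learning selects it, and may select one on which the test fails. We therefore count dimensions over all possible limits at once. The method follows the embedding and identification theorems of Takens [8], Sauer, Yorke and Casdagli [9], and Sontag [10]. Its quantitative form is a smoothed analysis in the sense of [11].

Our contributions are the following. The first three concern smooth, strongly convex costs and runs that stay away from the constraint boundary. The horizons are given here for systems whose controllability indices differ by at most one.

1. We prove that if $(N-1)m\ge n+2M-1$, then for almost every perturbation of the costs, MO-LMPC converges to a Pareto optimum from every initialization. Convergence is a conclusion and is not assumed (Theorems 1 and 2).
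2. We show that every shorter horizon admits strictly dominated fixed points that survive all small perturbations of the costs. This disproves [1, Theorem 3] as stated (Theorem 3).
3. We prove a polynomial smoothed bound on the number of iterations when $(N-1)m\ge3n+2M-3$ (Theorem 4).
4. We deduce an approximate guarantee for nonsmooth costs and active constraints. It uses surrogate costs and a strictly feasible, summable initialization, and its horizon depends on neither the accuracy nor the length of the task (Theorem 5).

***Running Example:*** *An electric shuttle drives the same route every day, and may never use more time or more charge than the day before. Suppose that saving a minute costs one unit of charge in town and three units on the highway. Driving faster in town and slower on the highway would reduce both costs. A controller that sees only one part of the route at a time can make neither change, because each change alone increases one cost.*

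*Notation:* Vector inequalities, including strict ones, are componentwise. $\Delta$ is the probability simplex in $\mathbb R^M$. For $w\in\Delta$ we write $h_w=w\cdot h$ and $V_w=w\cdot V$. The positive constants $c,C$ may change from line to line.

## 2 Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X\subset\mathbb R^n,\qquad u_t\in\mathcal U\subset\mathbb R^m,\qquad x_0=x_S. \tag{1}$$
We call $z_t=(x_t,u_t)$ a *stage*. Stage costs $h=(h_1,\dots,h_M)$, with $M\ge2$, assign to a trajectory $z$ the cost vector $V(z)=\sum_{t\ge0}h(z_t)$. We write $V(z_{\ge t})$ for the cost from time $t$ on. A trajectory is *feasible* if it satisfies (1) and has finite cost.

**Assumption 1.** The pair $(A,B)$ is controllable and $\operatorname{rank}B=m$. The sets $\mathcal X,\mathcal U$ are compact polytopes with the origin in their interiors. Each $h_i$ is convex, nonnegative and zero at the origin, and $h_1(\zeta)\ge c|\zeta|^2$. A feasible trajectory $z^0$ is given.

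This assumption holds throughout. In particular, feasible trajectories lie in $\ell^2$.

**Definition 1.** A feasible $z$ is *Pareto optimal* if no feasible $z'$ has $V(z')\le V(z)$ and $V(z')\ne V(z)$. It is *$\varepsilon$-Pareto optimal* if no feasible $z'$ has $V(z')<V(z)-\varepsilon\mathbf 1$.

Let $\mathcal Z=\{(x,u):u\in\mathcal U,\ Ax+Bu\in\mathcal X\}$. A sequence of stages has *margin* $\gamma$ if all its stages lie in $(1-\gamma)\mathcal Z$.

Fix a closed ball $D$ whose interior contains $\mathcal X\times\mathcal U$. Let $\mathcal B$ be the separable Banach space of maps $h\in C^2(D,\mathbb R^M)$ with $h(0)=0$ and $\nabla h(0)=0$. We call $h\in\mathcal B$ *regular* if every Hessian $\nabla^2h_i$ is positive definite on $D$.

### 2.1 Multi-Objective LMPC

We recall the controller of [1]. At iteration $j\ge1$, the stored data define the compact convex set
$$\mathcal C^j=\overline{\operatorname{conv}}\,\{(x^r_s,V(z^r_{\ge s})):r<j,\ s\ge0\}\subset\mathbb R^{n+M}.$$
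We take the closure so that minimizers exist. The set contains $(0,0)$.

A *plan* from $x_t^j$ consists of $N$ stages $\hat z_t,\dots,\hat z_{t+N-1}$ that start at $x^j_t$ and obey the dynamics and constraints, together with a point $(\hat x_{t+N},\hat v)\in\mathcal C^j$. Its cost is $J=\sum_sh(\hat z_s)+\hat v$. Given $\alpha\in\Delta$ with $\alpha>0$, MO-LMPC solves
$$\min_{\text{plans}}\ \alpha\cdot J\qquad\text{s.t.}\qquad J\le\begin{cases}V(z^{j-1}),&t=0,\\ J^j_{t-1}-h(z^j_{t-1}),&t\ge1,\end{cases} \tag{2}$$
and applies the first input. Here $J^j_t$ is the cost of the optimal plan chosen at time $t$. Put $P^j_t=\sum_{s<t}h(z^j_s)+J^j_t$.

The sequence $(z^j)$ is a *run*. It is *interior* if, for some $\gamma>0$, all $z^j$ with large $j$ have margin $\gamma$.

Let $\nu_1\le\dots\le\nu_m=\nu$ be the controllability indices of $(A,B)$. They are positive and sum to $n$. We often use the following *steering* property. The end states of a segment of at least $\nu$ stages can be moved by any vectors of norm at most $\delta$, while its stages move by at most $C\delta$.

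**Lemma 1.**

1. Every plan extends to an infinite trajectory that satisfies the constraints and costs no more than the plan. Problem (2) is always feasible, and $V(z^{j-1})\ge P^j_0\ge P^j_1\ge\dots\ge V(z^j)$.
2. No plan from $x^j_t$ has cost $J<J^j_t$.
3. Let $N\ge\nu$. There are $r_1,C>0$, independent of the costs, such that whenever $j\ge1$ and $|x^j_t|\le r_1$, some $i$ satisfies
$$V_i(z^j_{\ge t})\le\nu\max\{h_i(\zeta):|\zeta|\le C|x^j_t|\}.$$

*Proof.* Part 1 is the shift argument of [1]. A terminal point has the form $\sum\lambda^r_s(x^r_s,V(z^r_{\ge s}))$ with $\lambda\ge0$ and $\sum\lambda^r_s\le1$. Append the stage $\sum\lambda^r_sz^r_s$ and use the terminal point $\sum\lambda^r_s(x^r_{s+1},V(z^r_{\ge s+1}))$. By Jensen's inequality no cost increases. Repeating this gives the infinite extension. Appending once and dropping the first stage gives a feasible point of (2) at the next time, which we call the *shifted plan*. At $t=0$, following $z^{j-1}$ is feasible. The chain of inequalities follows from (2) and $J^j_t\ge0$.

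A plan as in part 2 would be feasible for (2) and have a smaller objective. For part 3, apply part 2 to the plan that steers $x^j_t$ to zero in $\nu$ steps, and use $V(z^j_{\ge t})\le J^j_t$. ∎

Suppose $h$ is regular, $K^{-1}I\preceq\nabla^2h_i\preceq KI$, and $V_i(z^0)\le K$. Then $\sum_s|z^j_s|^2\le2K^2$. Together with part 3, this gives
$$\sum_{s\ge t}|z^j_s|^2\le CK^2|x^j_t|^2\qquad(j\ge1,\ t\ge0). \tag{3}$$

### 2.2 Windows and Local Weights

By Brunovský's normal form [12], an invertible linear map identifies each stage $z_t$ with the numbers
$$y_{t-a,k},\qquad 1\le k\le m,\quad 0\le a\le\nu_k.$$
The state $x_t$ corresponds to the entries with $a\ge1$, and the dynamics become the time shift. The initial state fixes the $y_{s,k}$ with $s<0$. The *coordinates* $y=(y_{s,k})_{s\ge0}\in\ell^2$ are free, and $y_{s,k}$ enters only the stages $s,\dots,s+\nu_k$.

For $h\in\mathcal B$ define
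$$g_{s,k}=\partial V/\partial y_{s,k}\in\mathbb R^M.$$
The map $(y,h)\mapsto g\in\ell^2$ is $C^1$ on the open set where all stages lie in the interior of $D$. Indeed, it is linear and bounded in $h$. Its derivative in $y$ is assembled from the matrices $\nabla^2h_i(z_t)$, which depend continuously on $(y,h)$, uniformly in $t$. For regular $h$ and $w\in\Delta$, the function $V_w$ is strongly convex in $y$.

Put $\bar\nu_k=\max(\nu_k,\nu-1)$ and $\bar n=\sum_k\bar\nu_k$. The system is *balanced* if its indices differ by at most one, in which case $\bar n=n$. Generic pairs $(A,B)$ and all controllable single-input pairs are balanced.

*Window $t$* is the set of coordinates $(s,k)$ with $t\le s\le t+N-1-\bar\nu_k$. Changing these coordinates alters only the stages $t,\dots,t+N-1$, and leaves $x_t$ and $x_{t+N}$ fixed. For a balanced system, every such variation arises in this way.

By Gordan's theorem of the alternative, either some variation in window $t$ decreases all objectives to first order, or there is a *local weight* $w_t\in\Delta$ with
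$$w_t\cdot g_{s,k}=0\qquad\text{for all }(s,k)\text{ in window }t. \tag{4}$$

## 3 The Horizon Threshold

Define
$$N^\star=1+\left\lceil\frac{\bar n+2M-1}{m}\right\rceil. \tag{5}$$
To interpret this number, give $(s,k)$ the single index $l=sm+k$. For $N\ge\nu$, window $t$ is then the interval $tm<l\le tm+Nm-\bar n$. Thus $N\ge N^\star$ says that *any $2M$ consecutive coordinates lie in a common window*.

We perturb a regular $h$ to
$$h_i^\theta(\zeta)=h_i(\zeta)+\sum_{|\beta|\ge2}\sigma_\beta\,\theta_{i\beta}\,\zeta^\beta. \tag{6}$$
The $\theta_{i\beta}$ are independent and uniform on $[-1,1]$. The amplitudes $\sigma_\beta>0$ are arbitrary, provided that $\sum_\beta\sigma_\beta\|\zeta^\beta\|_{C^2(D)}$ is small enough for every $h^\theta$ to be regular. The perturbation is drawn once, before learning starts.

***Running Example:*** *A local weight is the exchange rate between time and charge on one stretch of the route. We will see that, for generic costs and $N\ge N^\star$, the rates of successive stretches must agree in the limit. The shuttle then balances town against highway, although no prediction contains both.*

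### 3.1 Properties

**Theorem 1 (Convergence).** Let $h$ be regular and $N\ge\nu$. Every interior run converges in $\ell^2$ to a feasible trajectory $z$, and:

(a) every window of $z$ has a local weight;

(b) the nonzero stages of $z$ are pairwise distinct, and a zero stage is followed only by zero stages.

*Proof.* By Lemma 1, $V(z^j)$ decreases to a limit $v$. For every $j$ and $T$, some $t\le T$ has $|x^j_t|^2\le C/T$. By (3), $\sum_{s\ge T}|z^j_s|^2\le C/T$ for all $j\ge1$. The run is therefore precompact in $\ell^2$. Every cluster point $z$ is feasible, has positive margin, and satisfies $V(z)=v$. All its points $(x_s,V(z_{\ge s}))$ belong to the closure $\mathcal C^\infty$ of $\bigcup_j\mathcal C^j$.

Let $z$ be a cluster point. Consider a plan from $x_t$ with positive margin, terminal point in $\mathcal C^\infty$, and cost $J$. We claim that
$$J<V(z_{\ge t})\quad\text{is impossible.} \tag{7}$$
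Take a subsequence $z^j\to z$, and approximate the terminal point by points of $\mathcal C^j$. For large $j$, steering gives plans from $x^j_t$ whose costs tend to $J$. On the other hand, $J^j_t\ge V(z^j_{\ge t})\to V(z_{\ge t})$. So $J<V(z_{\ge t})$ would contradict Lemma 1(2).

Suppose two cluster points first differ at stage $t$. They have the same state and the same cost-to-go at time $t$. Average their next $N$ stages and their terminal points. By strict convexity, the resulting plan violates (7). Hence there is only one cluster point, and the run converges.

Part (a) follows from (7), applied to small variations in a window. If $x_t=x_s$ with $t<s$, the plan that follows $z$ from time $s$ costs $V(z_{\ge s})$. By (7), this forces $z_t=0$. If $z_t=0$, then (7) applied to the zero plan shows that the whole tail is zero. This proves (b). ∎

The next lemma is a standard form of parametric transversality.

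**Lemma 2.** Let $\Phi$ be a $C^1$ map from an open subset of $\mathbb R^p\times\mathcal B$ to $\mathbb R^q$, where $q>p$. Almost surely, there is no $a\in\mathbb R^p$ such that $\Phi(a,h^\theta)=0$ and the partial derivative $\partial_h\Phi(a,h^\theta)$ is onto.

*Proof.* The monomial directions in (6) span a dense subspace of $\mathcal B$. A surjective derivative is therefore invertible on the span of some $q$ of them. There are countably many choices of these $q$ directions, so fix one.

The set of pairs $(a,h)$ at which $\Phi=0$ and this invertibility holds is $F_\sigma$. So is its projection along $\mathbb R^p$, and hence the event is measurable. Condition on all other coefficients. The solutions then form a $p$-dimensional $C^1$ submanifold of $\mathbb R^p\times\mathbb R^q$, whose projection to $\mathbb R^q$ has measure zero. Fubini's theorem completes the proof. ∎

**Theorem 2 (Pareto Optimality).** Fix $x_S$, a regular $h$, and $N\ge N^\star$. Almost surely, the costs $h^\theta$ have the following property. For every initial trajectory and every $\alpha$, every interior run of MO-LMPC converges in $\ell^2$ to a trajectory that is Pareto optimal for $h^\theta$.

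*Proof.* We discard countably many null events given by Lemma 2. They will be indexed by combinatorial data and by a fixed countable cover, so they do not depend on the run.

Let $z$ be a limit from Theorem 1, and put $d=2M-1$. By (a) and $N\ge N^\star$, there are $\omega_1,\omega_2,\dots\in\Delta$ with
$$\omega_j\cdot g_l=0\qquad(j\le l\le j+d). \tag{8}$$
Set $\omega_j=\omega_1$ for $j\le0$. Call $j$ a *break* if $\omega_j\ne\omega_{j-1}$. If the weights can be chosen without breaks, then the gradient of $V_{\omega_1}$ vanishes at $z$. In that case $z$ is the unique feasible minimizer of $V_{\omega_1}$, and so it is Pareto optimal. It remains to exclude breaks.

*Step 1: unknowns and equations.* Let $a_j$ be the least $a\ge1$ such that $\omega_j\in\operatorname{span}(\omega_{j-1},\dots,\omega_{j-a})$, with $a_j=\infty$ if there is none. Define
$$e_j=\min(a_j-1,d),\qquad f_j=\begin{cases}\dim\operatorname{span}(\omega_{j-1},\dots,\omega_{j-a_j})-1,&a_j<\infty,\\ M-1,&a_j=\infty.\end{cases}$$
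Then $f_j\le\min(a_j-1,M-1)\le e_j$. Both numbers vanish if $j$ is not a break.

The entries of every weight sum to one. Hence, if $a_j<\infty$, then $\omega_j$ is an affine combination of $f_j+1$ earlier weights. The *pattern* of $\omega_1,\dots,\omega_\tau$ records the numbers $a_j$ and the indices of these earlier weights. There are countably many patterns. For each pattern, the weights are a polynomial function of $M-1+\sum_{j\le\tau}f_j$ real parameters.

From (8) we keep two families of equations:

- the *basic* equation $\omega_{l-d}\cdot g_l=0$, for each $l\ge1$;
- the $e_j$ *extra* equations $\omega_j\cdot g_{j+d-b}=0$ with $1\le b\le e_j$, for each $j\ge2$.

The weights paired with a given $g_l$ are linearly independent. Indeed, the first is $\omega_{l-d}\ne0$. Every further one is $\omega_j$ with $j=l-d+b$ and $b<a_j$, so it lies outside the span of $\omega_{l-d},\dots,\omega_{j-1}$.

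By (b), and because $z_t\to0$, each nonzero stage $z_s$ has a neighborhood that contains neither the origin nor any other stage. Add to the costs a smooth bump supported there, whose gradient at $z_s$ involves only the newest coordinates $y_{s,1},\dots,y_{s,m}$. This changes $g_{s,1},\dots,g_{s,m}$ by arbitrary vectors and changes no other $g$. Together with the independence of the weights, this proves:

(S) Any finite set of basic and extra equations, involving only vectors $g_{s,k}$ with $z_s\ne0$, has a surjective derivative with respect to the costs. Bumps near those stages $z_s$ suffice.

*Step 2: finitely many breaks suffice.* Suppose first that $z$ has a zero stage, and let $z_T$ be the first one. Then $g_l=0$ for $l>mT$. We may therefore keep $\omega_j$ constant for $j\ge\max(1,mT-d)$.

Now suppose that no stage is zero. Fix $\tau$. Take the basic equations with $l\le\tau+d$ and the extra equations with $j\le\tau$. They involve only $\omega_1,\dots,\omega_\tau$ and at most $\tau+d+m(\nu+1)$ coordinates. By (S) and Lemma 2, almost surely the equations cannot outnumber the unknowns. Thus
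$$\sum_{j\le\tau}(e_j-f_j)\le M-1+m(\nu+1)\qquad\text{for every }\tau.$$
It follows that $e_j=f_j$ for all large $j$. Since $f_j\le M-1<d$, this forces $f_j=a_j-1$. So $\omega_{j-1},\dots,\omega_{j-a_j}$ are independent, which implies $a_{j-1}\ge a_j$. Hence $a_j$ is eventually equal to a constant $a\le M$.

For large $j$, the spaces $S_j=\operatorname{span}(\omega_{j-1},\dots,\omega_{j-a})$ have dimension $a$ and satisfy $S_{j+1}\subset S_j$. They are therefore all equal to one space $S$. By (8), $g_l\perp S$ for all large $l$. So in this case too we may keep $\omega_j$ constant from some index on, without violating (8).

*Step 3: there is no break.* Apply the definitions of Step 1 to the modified weights. Suppose they have a break, and let $\tau$ be the last one. If $z$ has a zero stage, use the time $T$ from Step 2. Otherwise take $T$ large. In both cases $mT\ge\tau+d$, and $z_0,\dots,z_{T-1}$ are nonzero.

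The tail satisfies
$$\omega_\tau\cdot g_l=0\qquad(l>mT). \tag{9}$$
The derivative of (9) with respect to $(y_l)_{l>mT}$ is a symmetric coercive operator on $\ell^2$. By the implicit function theorem, the tail is locally a $C^1$ function of $y_1,\dots,y_{mT}$, the weight $\omega_\tau$, and the costs. By separability, countably many such local functions cover all solutions of (9) with regular costs and weight in $\Delta$.

Substitute the local function into the basic equations with $l\le mT$ and into all extra equations. These equations involve only $g_l$ with $l\le mT$. Bumps near $z_0,\dots,z_{T-1}$ do not affect (9), so they do not move the tail. Hence (S) remains valid after the substitution.

The resulting system has $mT+\sum e_j$ equations and $mT+M-1+\sum f_j$ unknowns. At the first break we have $a_j=\infty$, because two distinct points of $\Delta$ are linearly independent. There,
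$$e_j-f_j=(2M-1)-(M-1)=M.$$
At all other indices $e_j\ge f_j$. So there is at least one more equation than there are unknowns. By Lemma 2, this case occurs with probability zero. ∎

We next show that the horizon cannot be shortened, even by one step.

**Theorem 3 (Persistent Dominated Fixed Points).** Let the system be balanced, let $1\le N<N^\star$, and let $x_S\ne0$ be sufficiently small. There is a nonempty open set of regular costs in $\mathcal B$, each of which admits a feasible trajectory $z$ with positive margin such that:

1. the run started from $z^0=z$ satisfies $z^j=z$ for all $j$, whatever the choice of $\alpha$;
2. some feasible $z'$ satisfies $V(z')<V(z)$.

The set contains costs that are smooth and strongly convex on all of $\mathbb R^{n+m}$.

*Proof.* *Step 1: a reference problem.* Choose $F$ such that $A_F=A+BF$ is Schur stable and invertible. Let $P-A_F^\top PA_F=I$. For large $\rho$, the quadratic form
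$$q(x,u)=x^\top Px-(Ax+Bu)^\top P(Ax+Bu)+\rho|u-Fx|^2$$
is positive definite. By telescoping, its optimal feedback is $F$ and its value function is $x^\top Px$. Let $\bar z$ be its optimal trajectory. The states $\bar x_t=A_F^tx_S$ are nonzero and distinct, and $\bar z$ has positive margin if $x_S$ is small. For the costs $(q,\dots,q)$, all vectors $g_{s,k}$ vanish at $\bar z$.

*Step 2: two incompatible weights.* Since the system is balanced and $N<N^\star$,
$$\sum_k\max(0,N-1-\nu_k)=\max\big(0,(N-1)m-n\big)\le2M-2.$$
Choose integers $\ell_k\ge\max(0,N-1-\nu_k)$ with sum $2M-2$. Put
$$I_0=\{(0,k):1\le k\le m\},\qquad I_1=\{(s,k):1\le s\le\ell_k\}.$$
Window 0 is contained in $I_0\cup I_1$. Since $|I_1|\ge2$, it has two distinct elements of the form $l_1=(1,k)$ and $l_2=(\ell_{k'},k')$. Let $l_0=(0,k)$ and $l_3=(\ell_{k'}+1,k')$. Split the other elements of $I_1$ into $M-2$ pairs.

Take distinct positive weights $w,w'\in\Delta$, and a basis $r_1,\dots,r_{M-2}$ of $\{w,w'\}^\perp$. Complete it to a basis of $w^\perp$ by a vector $p$, and to a basis of $w'^\perp$ by a vector $p'$. These $M$ vectors span $\mathbb R^M$.

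Add bumps of size $O(\epsilon)$ to $(q,\dots,q)$, as in the previous proof, so that at $\bar z$
$$g_{l_0}=\epsilon p,\qquad g_{l_3}=\epsilon p',\qquad g_l=\epsilon r_a\ \text{ on the $a$-th pair},$$
and all other $g_l$ vanish. Then
$$w'\cdot g_l=0\quad(l\notin I_0),\qquad\qquad w\cdot g_l=0\quad(l\in I_0\cup I_1). \tag{10}$$

*Step 3: the solution of (10) persists.* By the implicit function theorem, the first family in (10) determines the coordinates outside $I_0$. What remains is a square system of $m+2M-2$ equations in the unknowns $(y_{I_0},w,w')$.

Let $L=2M+\nu$, and keep the gradients fixed. The Jacobian determinant of the square system is then a real-analytic function of the Hessians of $h_w$ and $h_{w'}$ at $\bar z_0,\dots,\bar z_L$. This function is defined on the convex set where the former are arbitrary symmetric matrices and the latter are positive definite. We show that it is nonzero at one point of this set.

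Take the Hessians of $h_{w'}$ to be diagonal in the coordinates $y$, with entries $1/(\nu_k+1)$ in channel $k$. The rows of $\nabla^2V_{w'}$ indexed by $I_1\cup\{l_3\}$ are then unit rows. Linearizing the first family in (10) gives
$$\delta y_l=-g_l\cdot\delta w'\qquad(l\in I_1\cup\{l_3\}).$$
In particular, $\delta y_{l_1}=0$.

Choose the Hessians of $h_w$ so that, in the rows $I_0\cup I_1$ of $H=\nabla^2V_w$, the following entries equal one and all others vanish:

- the entries $(l_0,l_1)$, $(l_1,l_0)$ and $(l_2,l_3)$;
- the diagonal entries on $I_0\setminus\{l_0\}$;
- the diagonal entry of one element of each pair.

This is possible because $l_0,l_1$ enter a common stage, as do $l_2,l_3$. The second family linearizes to $g_l\cdot\delta w+(H\delta y)_l=0$. Its rows give the following.

- The rows in $I_0\setminus\{l_0\}$ and the row $l_1$ give $\delta y_{I_0}=0$.
- The row $l_0$ gives $p\cdot\delta w=0$.
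- The row $l_2$ gives $\delta y_{l_3}=0$, and hence $p'\cdot\delta w'=0$.
- The $a$-th pair gives $r_a\cdot\delta w=r_a\cdot\delta w'=0$.

Thus $\delta w\in\mathbb Rw$ and $\delta w'\in\mathbb Rw'$. The entries of each sum to zero, so both vanish. The determinant is therefore nonzero.

By analyticity, it is nonzero on a dense set of Hessians. Since $w,w'$ are independent, quadratic bumps can adjust the Hessians of $h_w$ and $h_{w'}$ separately, without changing the gradients. So arbitrarily small further bumps make the Jacobian invertible. For small $\epsilon$, the costs obtained are smooth and globally strongly convex.

By the implicit function theorem, all costs in a neighborhood of these admit a solution $(z,w,w')$ of (10). We can take the costs as close to $(q,\dots,q)$, and $z$ as close to $\bar z$, as we wish. After shrinking the neighborhood, $w,w'>0$, $z$ has positive margin, and the $g_l$ still span $\mathbb R^M$. Some finite combination of the $g_l$ then equals $-\mathbf 1$. A small step in the corresponding direction proves claim 2.

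*Step 4: $z$ is a fixed point.* Suppose that $z$ is the only stored trajectory. We show that a plan from $x_t$ with cost $J\le V(z_{\ge t})$ has the same stages as $z$, and has $J=V(z_{\ge t})$. Claim 1 then follows by induction on $t$ and $j$.

For $t\ge1$, (10) says that $z_{\ge t}$ is the unique minimizer of $V_{w'}$ from $x_t$. The assertion follows from the extension in Lemma 1(1) and from $w'>0$.

For $t=0$, we must allow the terminal point to move. Consider the linear functional
$$\delta z\mapsto\sum_{t<N}\nabla h_w(z_t)\cdot\delta z_t+2P\bar x_N\cdot\delta x_N$$
on $N$-step solutions of the dynamics with $\delta x_0=0$. It vanishes in the reference problem, so it is small here. By (10), it vanishes whenever $\delta x_N=0$. Hence there is a vector $\pi$ close to $2P\bar x_N$ with
$$\sum_{t<N}\nabla h_w(z_t)\cdot\delta z_t=-\pi\cdot\delta x_N. \tag{11}$$
We also have, for all $s\ge0$,
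$$V_w(z_{\ge s})-V_w(z_{\ge N})-\pi\cdot(x_s-x_N)\ge0. \tag{12}$$
For $s=N$ this is trivial. For $s\ne N$, the left side in the reference problem is $(\bar x_s-\bar x_N)^\top P(\bar x_s-\bar x_N)$. This has a positive infimum over $s\ne N$, and the perturbation changes it by a uniformly small amount.

Inequality (12) is affine in the stored point, so it extends to the whole terminal set. Combining it with (11) and convexity gives $w\cdot J\ge V_w(z)$ for every plan. The inequality is strict unless the stages are those of $z$. Since $w>0$, the assertion follows. ∎

**Remark 1.** The words "almost surely" cannot be removed from Theorem 2. Take any $N$ and any balanced system. Prescribe $g_{0,1}=\epsilon p$, place $\epsilon p'$ and the vectors $\epsilon r_a$ at coordinates with $s>N$, and let all other $g_l$ vanish. Step 4 applies directly to $\bar z$. So every horizon has dominated fixed points for some regular costs, already for $n=m=1$ and $M=2$.

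**Remark 2.** Step 4 does not use the objective of (2). An outer loop that adapts $\alpha$ therefore cannot leave these fixed points.

### 3.2 Iteration Count and General Convex Costs

A somewhat longer horizon gives a quantitative result, and needs only finitely many random coefficients.

**Theorem 4 (Smoothed Iteration Bound).** Let $(N-1)m\ge3\bar n+2M-3$ and $K\ge2$. Add to each component of a regular $h$ a polynomial whose coefficients of degrees $2,\dots,2N-1$ are independent and uniform on $[-\sigma,\sigma]$, with $\sigma\ge1/K$, and whose other coefficients are zero. Suppose that every realization has Hessians between $K^{-1}I$ and $KI$ on $D$.

With probability at least $1-1/K$, the following holds for the perturbed costs. Consider any run with $\alpha_i\ge1/K$ and $V_i(z^0)\le K$, whose initial trajectory and optimal plans have margin $1/K$. Then $z^j$ is $(1/K)$-Pareto optimal for all $j\ge K^C$. The exponent $C$ depends only on $A,B,\mathcal X,\mathcal U,D,N,M$.

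*Proof.* We use four parameters $r_0,r,\delta,\eta$, chosen in this order. Each is a sufficiently high fixed power of $1/K$. The hypothesis on $N$ implies $N\ge\nu+1$.

*Step 1: overlaps determine weights.* Windows $t-1$ and $t$ share $\ell=(N-1)m-\bar n$ coordinates. Their vectors $g$ are the rows of an $\ell\times M$ matrix $G$, which depends only on the segment of stages $t,\dots,t+N-2$. Each shared coordinate is a newest coordinate of one of the first $N-\nu$ stages of this segment. The norm of $G$ and its Lipschitz constant are at most $CK$.

Call a segment *separated* if each of its first $N-\nu$ stages is at distance at least $r$ from the origin and from all its other stages. We claim that, with probability at least $1-1/K$,
$$\text{the second smallest singular value of $G$ exceeds $\delta$ on every separated segment.} \tag{13}$$

Fix a separated segment, and let $z_a$ be one of its first $N-\nu$ stages. The polynomial
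$$\big(v\cdot(\zeta-z_a)\big)\,\frac{|\zeta|^2}{|z_a|^2}\prod_{b\ne a}\frac{|\zeta-z_b|^2}{|z_a-z_b|^2}$$
has only terms of degrees $2,\dots,2N-1$. Its gradient is $v$ at $z_a$ and zero at the other stages. Hence the linear part of the map from random coefficients to $G$ has a right inverse of norm at most $Cr^{-2N}$. By the Cauchy–Binet formula, it has a maximal minor of modulus at least $cr^{2N\ell M}$. Conditioning on the coefficients outside this minor shows that $G$ has density at most $C(Kr^{-2N})^{\ell M}$.

Suppose two singular values of $G$ are at most $2\delta$. Then $|Gv|\le2\delta|v|$ on a two-dimensional subspace. Choose two coordinates that maximize the modulus of the $2\times2$ minor of a basis. The subspace has a basis that is the identity on these coordinates and has all other entries in $[-1,1]$. So two columns of $G$ lie within $C\delta$ of the span of the other $M-2$ columns. Among matrices of norm at most $CK$, those with this property have volume at most $K^C\delta^q$, where $q=2(\ell-M+2)$.

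Segments form a bounded subset of a space of dimension $p=n+(N-1)m$. The separated ones therefore have a net of mesh $\delta/(CK)$, consisting of at most $(CK/\delta)^p$ separated segments. The hypothesis on $N$ gives $q\ge p+1$. By a union bound, (13) fails with probability at most $(K/r)^C\delta\le1/K$. From now on assume (13).

*Step 2: optimal plans do not nearly repeat a stage.* Suppose an optimal plan has $|\hat z_a|\ge r_0/2$ and $|\hat z_a-\hat z_b|<r$ for some $b>a$. Append $b-a$ stages as in Lemma 1. These have margin $1/K$, and no cost increases. Now delete the stages $a,\dots,b-1$, which saves at least $r_0^2/(8K)$ in every objective.

The remaining $N$ stages have a single state mismatch of norm less than $r$. Keep their inputs, propagate the dynamics, and steer to the same terminal state. This moves the stages by at most $Cr$ and the costs by at most $CKr$. For our choice of $r$, the result is a plan that is strictly cheaper in every objective. This contradicts Lemma 1(2).

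*Step 3: small progress implies near optimality.* Some iteration $1\le j\le K/\eta+1$ satisfies $\alpha\cdot(V(z^{j-1})-V(z^j))\le\eta$. By Lemma 1(1), each shifted plan in this iteration is feasible for (2) and within $\eta$ of optimal. Problem (2) is convex, and its objective is $(1/K)$-strongly convex in the stages. So the stages of the shifted and optimal plans differ by at most $\sqrt{2K\eta}$. Consequently, every stage of every optimal plan is within $\rho=N\sqrt{2K\eta}$ of the corresponding executed stage.

By Lemma 1(2), the margin, and Gordan's theorem, the optimal plan at time $t$ has a local weight $w_t$. Along $z^j$ we therefore have $|w_t\cdot g_l|\le CK\rho$ on window $t$.

Let $T$ be the first time with $|z^j_T|\le r_0$. Then $T\le2K^2/r_0^2$. Put $t^*=\max(0,T-N+\nu)$. For $1\le t\le t^*$, the first $N-\nu$ stages of the plan at time $t$ occur before time $T$, so they have norm at least $r_0/2$. By Step 2, the first $N-1$ stages of this plan form a separated segment. Its matrix satisfies $Gw_t=0$ and $|Gw_{t-1}|\le CK\rho$. By (13), $w_{t-1}$ is within $CK\rho/\delta$ of the line $\mathbb Rw_t$. Both weights lie in $\Delta$, so
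$$|w_t-w_{t-1}|\le CK\rho/\delta.$$

Windows $0,\dots,t^*$ contain all coordinates $l\le mT$. Hence $|w_0\cdot g_l|\le C(T+1)K^2\rho/\delta$ for these coordinates. For the others, (3) gives $\sum_{l>mT}|g_l|^2\le CK^4r_0^2$. Since $V_{w_0}$ is $(c/K)$-strongly convex in $y$, every feasible $z'$ satisfies
$$V_{w_0}(z^j)-V_{w_0}(z')\le CK\sum_l|w_0\cdot g_l|^2\le CK^5\Big(r_0^2+(T+1)^3\rho^2/\delta^2\Big)\le1/K.$$
Thus $z^j$ is $(1/K)$-Pareto optimal. By monotonicity, so is every later iterate. ∎

We now remove the requirements of smoothness and inactive constraints. The controller is still (2). We smooth the costs supplied to it, and add one objective whose monotonicity keeps the plans away from the boundary.

**Theorem 5 (Nonsmooth Costs and Active Constraints).** Let $h_1,\dots,h_M:\mathbb R^{n+m}\to\mathbb R$ be any costs satisfying Assumption 1. Suppose that $z^0$ has margin $\gamma_0>0$, that $\sum_t|z^0_t|<\infty$, and that
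$$(N-1)m\ge3\bar n+2M-1.$$
There are constants $C_1,C_2$ with the following property. For each $\varepsilon\in(0,1)$, there are $M+1$ explicit random surrogate costs such that MO-LMPC, run on them with equal weights, satisfies the constraints at all times and, in terms of the original costs:

1. $V(z^j)\le V(z^r)+\varepsilon\mathbf 1$ for all $j\ge r\ge0$;
2. with probability at least $1-\varepsilon$, $z^j$ is $\varepsilon$-Pareto optimal for all $j\ge C_1\varepsilon^{-C_2}$.

*Proof.* Constants in this proof may depend on the problem data, but not on $\varepsilon$. Put $\kappa=c_0\varepsilon^2$, where $c_0$ is small and is fixed last. Let $\eta=\kappa^4$ and $\gamma=\gamma_0\sqrt\kappa/2$. Write $h_{M+1}=h_1$ and $V_{M+1}=V_1$.

*Step 1: the surrogates.* Let $\psi(\zeta)=\sqrt{\eta^2+|\zeta|^2}-\eta$. On $D$ we have $c\eta^2I\preceq\nabla^2\psi\preceq I/\eta$, and
$$\tfrac13\min(|\zeta|,|\zeta|^2/\eta)\le\psi(\zeta)\le\min(|\zeta|,|\zeta|^2/\eta).$$

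Consider the Moreau envelope $\min_v\{h_i(v)+|\zeta-v|^2/(2\eta)\}$. It is convex, has a $(1/\eta)$-Lipschitz gradient, and lies between $\max(0,h_i-C\eta)$ and $h_i$ on $D$. Convolve it with a smooth probability density supported in the ball of radius $\eta^2$, and subtract the first-order Taylor polynomial at zero. The result $\tilde h_i$ is smooth and convex, has Hessian at most $I/\eta$, and differs from the envelope by at most $2\eta|\zeta|$. On $D$, therefore,
$$0\le\tilde h_i\le C\psi,\qquad\tilde h_i\le h_i+2\eta|\zeta|,\qquad|\tilde h_i-h_i|\le C\min(\eta,|\zeta|)\le C\sqrt{\eta\psi}. \tag{14}$$

Let $p_1,\dots,p_{M+1}$ be random polynomials as in Theorem 4, with $\sigma=c\kappa\eta^2$. Take $c$ so small that the functions $\kappa\psi/2\pm p_i$ are always convex on $D$. Then $|p_i|\le\kappa\psi/2$.

Write $\mathcal Z=\{\zeta:a_k\cdot\zeta\le1\text{ for all }k\}$, and define
$$b(\zeta)=\Gamma\gamma^{-3}\sum_k\max(0,a_k\cdot\zeta-1+2\gamma)^3,\qquad\Gamma=1+V_1(z^0)+4\sum_t|z^0_t|.$$
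The surrogate costs are
$$\hat h_i=\tilde h_i+\kappa\psi+p_i\quad(i\le M),\qquad\hat h_{M+1}=\tilde h_1+\kappa\psi+p_{M+1}+b.$$
Denote their sums along a trajectory by $\hat V_i$. Every feasible $z$ with margin $2\gamma$, and in particular $z^0$, satisfies
$$\hat V_i(z)\le V_i(z)+4\kappa\sum_t|z_t|\qquad(i\le M+1). \tag{15}$$

A stage without margin $\gamma$ has $b>\Gamma>\hat V_{M+1}(z^0)$. By Lemma 1(1), all optimal plans therefore have margin $\gamma$. So Theorem 4 applies to the $M+1$ surrogates, with $K=C\kappa^{-9}\ge2/\varepsilon$.

*Step 2: the surrogates are accurate along the run.* Fix $j\ge1$, and put $\Psi_t=\sum_{s\ge t}\psi(z^j_s)$. Since $\hat h_i\ge\kappa\psi/2$, we have $\kappa\Psi_0\le C$. On a fixed neighborhood of zero, $b=0$ and $\hat h_i\le C\psi$. Lemma 1(3) then gives
$$\kappa\Psi_t\le C\psi(z^j_t) \tag{16}$$
whenever $|x^j_t|$ is below a fixed threshold. Above that threshold, (16) follows from $\kappa\Psi_0\le C$.

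Hence $\Psi_{t+1}\le(1-\kappa/C)\Psi_t$, and so $\psi(z^j_t)\le(C/\kappa)(1-\kappa/C)^t$. By (14),
$$\sum_t|\tilde h_i(z^j_t)-h_i(z^j_t)|\le C\sqrt\eta\,\kappa^{-3/2}=C\sqrt\kappa.$$
In particular,
$$V_i(z^j)\le\hat V_i(z^j)+C\sqrt\kappa\qquad(i\le M+1). \tag{17}$$

By (17) and the quadratic growth of $h_1$, we have $\sum_t|z^j_t|^2\le C$. So some $t\le1/\kappa$ has $|z^j_t|\le C\sqrt\kappa$. By the Cauchy–Schwarz inequality, $\sum_{s<t}|z^j_s|\le C/\sqrt\kappa$. With (16), this yields $\kappa\Psi_0\le C\sqrt\kappa$, and therefore
$$\hat V_i(z^j)\le V_i(z^j)+C\sqrt\kappa\qquad(i\le M). \tag{18}$$
By (15), inequality (18) also holds for $j=0$. For small $c_0$, claim 1 follows from (17), (18) and the monotonicity of $\hat V$.

*Step 3: comparison with arbitrary feasible trajectories.* Let $j\ge1$, and suppose that a feasible $z$ has $V(z)<V(z^j)-\varepsilon\mathbf 1$. The trajectory $z'=(1-\sqrt\kappa)z+\sqrt\kappa\,z^0$ has margin $2\gamma$. It satisfies $V(z')\le V(z)+C\sqrt\kappa\,\mathbf 1$ and $\sum_t|z'_t|^2\le C$.

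Choose $t\le1/\kappa$ with $|z'_t|\le C\sqrt\kappa$. Follow $z'$ until time $t$, and then steer to zero in $\nu$ steps. For small $c_0$, the resulting trajectory $z''$ is feasible with margin $2\gamma$, and
$$V(z'')\le V(z)+C\sqrt\kappa\,\mathbf 1,\qquad\sum_t|z''_t|\le C/\sqrt\kappa.$$
By (15) and (17), for every $i\le M+1$,
$$\hat V_i(z'')<\hat V_i(z^j)-\varepsilon+C\sqrt\kappa\le\hat V_i(z^j)-1/K.$$
On the event of Theorem 4, this is impossible for $j\ge K^C$. This proves claim 2. ∎

## 4 Example

We evaluate the horizons for the planar point mass used in [1]. It has $n=4$, $m=2$ and controllability indices $(2,2)$. Formula (5) gives
$$N^\star=M+3.$$
Each additional objective costs exactly one step of prediction.

| Objectives $M$ | Persistent dominated fixed points (Thm. 3) | Generic Pareto optimality (Thm. 2) | Surrogate guarantee (Thm. 5) |
|---|---|---|---|
| 2 | $N\le4$ | $N\ge5$ | $N\ge9$ |
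| 3 | $N\le5$ | $N\ge6$ | $N\ge10$ |
| 10 | $N\le12$ | $N\ge13$ | $N\ge17$ |

The horizon $N=5$ chosen in [1] is thus the shortest one that suffices for two generic regular objectives. It does not suffice for three.

The energy cost in that experiment is proportional to speed and is not regular, so Theorem 2 does not cover the experiment itself. Its costs and constraints do satisfy Assumption 1. Theorem 5 applies to them with $N=9$, for any summable initial trajectory with positive margin.

## 5 Conclusion

For balanced systems, regular costs and interior runs, MO-LMPC generically converges to the Pareto frontier from every initialization when $(N-1)m\ge n+2M-1$, and no shorter horizon gives this guarantee. The required horizon grows linearly with the number of objectives and does not depend on the duration of the task. With surrogate costs and a strictly feasible, summable initialization, a horizon of the same order gives approximate optimality and approximate monotonicity for nonsmooth, constrained problems.

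We have not shown that the fixed points of Theorem 3 attract nearby initializations, so a shorter horizon might suffice for almost every initialization. The horizons and exponents in Theorems 4 and 5 are not claimed to be optimal.

## References

[1] S. H. Nair, C. Vallon, and F. Borrelli, "Multi-objective learning model predictive control," arXiv:2405.11698, 2024.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Transactions on Automatic Control*, vol. 63, 2018.

[3] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153.

[4] L. Grüne and M. Stieler, "Multiobjective model predictive control for stabilizing cost criteria," *Discrete and Continuous Dynamical Systems B*, vol. 24, 2019.

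[5] M. Herrmann-Wicklmayr and K. Flaßkamp, "Individual minima-informed multi-objective model predictive control for fixed point stabilization," arXiv:2510.23454, 2025.

[6] S. M. Goldman and R. M. Starr, "Pairwise, t-wise, and Pareto optimalities," *Econometrica*, vol. 50, 1982.

[7] W. Jin, D. Kulić, S. Mou, and S. Hirche, "Inverse optimal control from incomplete trajectory observations," arXiv:1803.07696.

[8] F. Takens, "Detecting strange attractors in turbulence," in *Dynamical Systems and Turbulence*, Lecture Notes in Mathematics 898, Springer, 1981.

[9] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *Journal of Statistical Physics*, vol. 65, 1991.

[10] E. D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *Journal of Nonlinear Science*, vol. 12, 2002.

[11] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

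[12] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.
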